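# Computational Limits of Distribution-Dependent Bounds for Large Margin Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sabato, Srebro and Tishby characterized the sample complexity of large-margin learning on sub-Gaussian product distributions by an easily computed quantity, and asked for a characterization on general distributions. We determine how accurate an efficiently computable answer can be. For the Rademacher complexity of the ramp loss, the threshold is one logarithm. A trimmed version of their margin-adapted dimension gives this complexity within a factor $O(\log d)$ on every data set in $\mathbb R^d$, while a factor $(\log d)^{1-\eta}$ is NP-hard to achieve for every $\eta>0$. The same instances give a gap of $(\log d)^{2-\eta}$ in the number of examples needed by the best learner. For the label-specific sample complexity of margin-error minimization, even a factor $d^{1-\eta}$ is NP-hard. We also remove the logarithmic factor from their upper bound.

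## 1. Introduction

A distribution-dependent bound is most useful when it is both accurate and easy to evaluate. We ask whether these two requirements are compatible for linear classification with a margin.

Sabato, Srebro and Tishby (2013) showed that they are compatible for sub-Gaussian distributions with independent features. Their margin-adapted dimension $k_\gamma$ is computed from second moments, and the sample complexity of margin-error minimization (MEM) lies between $\Omega(k_\gamma)$ and $\tilde O(k_\gamma/\epsilon^2)$. They also showed that second moments do not suffice in general. They left open what should replace them, and whether the logarithm in their upper bound is needed.

Their upper bound is a bound on the Rademacher complexity of the ramp loss. This is the natural place to look for a general formula. It averages over random labels, and without the ramp it is given, up to a constant, by the norms of the points. The known hardness of fitting halfspaces concerns adversarial labels and does not rule out such a formula.

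We show that a formula exists up to a logarithmic factor, and that this factor is essentially unavoidable. We define a trimmed dimension $\kappa_\gamma\le k_\gamma$, computable within a constant factor in polynomial time, such that every sample $S$ of $m$ points in $\mathbb R^d$ has empirical Rademacher complexity
$$
c\sqrt{\frac{\kappa_\gamma(S)}{m}}\;\le\;\mathcal R_\gamma(S)\;\le\;C\ln(2d)\sqrt{\frac{\kappa_\gamma(S)}{m}}. \tag{1}
$$
Our main result is that **unless P = NP, no polynomial-time computable quantity can replace $\ln(2d)$ by $(\ln d)^{1-\eta}$, for any $\eta>0$.** This holds for polynomially bounded data, and even if the estimate may refer to a margin that is wrong by a factor of $d$.

The hardness comes from combining a dimension constraint with a norm constraint. A data set can contain almost $\ln d$ parts, of very different sizes and dimensions, that contribute equally to the Rademacher complexity. Fitting one part can push another so far into the flat region of the ramp that no vector of bounded norm can bring it back. Deciding which parts can be fitted together is then an independent set problem.

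We prove three further results:

- On the hard instances, the gap is also a gap in the sample complexity of the best learner under the worst labeling.
- For a specified labeling, the sample complexity of MEM is NP-hard to approximate within $d^{1-\eta}$, even for data that one coordinate separates with a margin.
- MEM needs only $O(k_\gamma/\epsilon^2)$ examples. The logarithm can thus be removed from the original upper bound, although a two-sided estimate for general data must lose almost a full logarithm.

### 1.1 Paper Structure

Sections 2–4 cover earlier work, notation and the published results that we use. Section 5 proves (1). Section 6 proves the main lower bound and its consequence for learning. Section 7 treats a specified labeling, and Section 8 concludes. Three lemmas are proved in Appendix A.

## 2. Related Work

The closest work is that of Sabato et al. (2013). Our upper bound starts from their decomposition into a low-dimensional part and a part of small norm. The norm-only bound is due to Bartlett and Mendelson (2002). Larsen and Schalburg (2025) give tight margin bounds, and Kontorovich and Larsen (2026) study uniform convergence without a margin. Those results concern the worst distribution.

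Two-sided estimates are known in other settings. Mendelson (2002) gives a spectral formula for localized linear classes. Rudelson and Vershynin (2006) relate Gaussian averages of general classes to fat-shattering dimensions, which they do not compute efficiently. Meka (2015) gives an approximation scheme for the supremum of a Gaussian process whose index set is listed explicitly.

On the negative side, the VC-dimension is hard to approximate for classes given by circuits (Mossel and Umans, 2002) or by tables (Manurangsi and Rubinstein, 2017). Those reductions design the hypothesis class, whereas ours is fixed. Guruswami and Raghavendra (2009) prove hardness of fitting halfspaces to adversarial labels. We know of no earlier superconstant inapproximability result for the Rademacher complexity of linear classifiers.

The reweighting in Section 5.2 adapts the coherence-reducing weights of Cohen et al. (2015) to ridge leverage scores (Alaoui and Mahoney, 2015). It is related to the normalization of Forster (2002). The gap amplification in Section 6.1 is the derandomized graph product of Alon et al. (1995).

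## 3. Problem Setting and Definitions

Let $D$ be a distribution over $\mathbb R^d\times\{\pm1\}$. For a real-valued classifier $h$, let $\ell_\gamma(h,D)=\mathbb P[Yh(X)\le\gamma]$. We identify $w$ with $x\mapsto\langle w,x\rangle$ and put $\ell_\gamma^*(D)=\inf_{\|w\|\le1}\ell_\gamma(w,D)$.

A MEM algorithm returns a vector in the unit ball that minimizes the empirical $\gamma$-margin error. Following Sabato et al., $m(\epsilon,\gamma,D)$ is the least sample size from which on every MEM algorithm achieves $\ell_0\le\ell^*_\gamma(D)+\epsilon$ with probability at least $3/4$. The margin-adapted dimension $k_\gamma$ is the least positive integer $k$ such that $\mathbb E\,\mathrm{dist}(X,U)^2\le\gamma^2k$ for some subspace $U$ of dimension at most $k$.

Let $\phi(s)=\min(1,\max(0,s))$, so that the ramp loss is $1-\phi(y\langle w,x\rangle/\gamma)$. For a multiset $S=(x_1,\dots,x_m)$ and independent uniform signs $\sigma_i$, define
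$$
r_\gamma(S)=\mathbb E\sup_{\|w\|\le1}\sum_{i=1}^m\sigma_i\,\phi(\langle w,x_i\rangle/\gamma),\qquad \mathcal R_\gamma(S)=r_\gamma(S)/m .
$$
Labels are absorbed by replacing $x_i$ with $y_ix_i$. The definition of Sabato et al. includes an absolute value, which changes $\mathcal R_\gamma$ by at most $1/\sqrt m$. We write $\mathcal R_{\gamma,m}(D)$ for the expectation over samples of size $m$ from $D$, and identify a sample with its uniform distribution.

In computational statements, samples and finitely supported distributions are lists of rational numbers. The letters $c,C$ denote positive absolute constants, and $\alpha(G)$ is the independence number of a graph $G$.

## 4. Preliminaries

The quantity $r_\gamma$ is subadditive over partitions of $S$, does not decrease when points are added, and satisfies $r_\gamma(-S)=r_\gamma(S)$. The average $\mathcal R_{\gamma,m}(D)$ is non-increasing in $m$. By symmetrization and McDiarmid's inequality (see Bartlett and Mendelson, 2002), with probability at least $3/4$ every MEM output $\hat w$ satisfies
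$$
\ell_0(\hat w,D)\le\ell^*_\gamma(D)+2\mathcal R_{\gamma,m}(D)+3/\sqrt m. \tag{2}
$$
We use the contraction and Kahane–Khintchine inequalities (Ledoux and Talagrand, 1991), and the following results.

**Fact A** (majorizing measures and generic chaining; Talagrand, 2014). *Let $F\subset\mathbb R^m$ be bounded, with $\mathbb E\sup_{f\in F}\langle g,f\rangle\le b$ for a standard Gaussian $g$. There are $F_s\subseteq F$ with $|F_s|\le2^{2^s}$ and $\sum_{s\ge0}2^{s/2}\mathrm{dist}(f,F_s)\le Cb$ for all $f\in F$. Also, if $T,T_s\subseteq[0,1]^m$ and $\ln|T_s|=O(2^s)$ for $s\ge s_0$, then*
$$
\mathbb E\sup_{t\in T}\langle\sigma,t\rangle=O\Big(2^{s_0/2}\sqrt m+\sup_{t\in T}\sum_{s\ge s_0}2^{s/2}\mathrm{dist}(t,T_s)\Big).
$$

**Fact B** (Haussler, 1995). *For $k\ge1$ and $\theta\in(0,1)$, a subset of $[0,1]^m$ of pseudo-dimension at most $k$ has a Euclidean $\theta\sqrt m$-net of size at most $(C/\theta)^{Ck}$.*

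**Fact C** (Khot et al., 2017, 2023; Dinur et al., 2018). *For every fixed $\beta>0$, it is NP-hard to distinguish $n$-vertex graphs with $\alpha(G)\ge n/4$ from those with $\alpha(G)\le\beta n$.*

**Fact D** (expander walks; Alon et al., 1995; Hoory et al., 2006, Section 3). *For every fixed $\lambda>0$ there is a constant $\Delta$ with the following property. Given a finite set $V$ and an integer $t$, one can list a multiset of $|V|\Delta^{t-1}$ tuples in $V^t$, in time polynomial in its size. For every $B\subseteq V$ of density $b$, the fraction of these tuples that lie in $B^t$ is at most $(b+2\lambda)^t$. If $b>6\lambda$, it is at least $(b-2\lambda)^t$.*

## 5. The Trimmed Margin-Adapted Dimension

A few distant points can make $k_\gamma$ large. We therefore cap the contribution of each point.

**Definition 1.** The *trimmed margin-adapted dimension* of the distribution of $X$ is
$$
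\kappa_\gamma=\max_{k\in\{1,\dots,d\}}\ \min_{\dim U<k}\ \mathbb E\min\big\{k,\ \mathrm{dist}(X,U)^2/\gamma^2\big\}.
$$

We have $\kappa_\gamma\le k_\gamma$: for $k\le k_\gamma$ use the cap, and for $k>k_\gamma$ use the subspace that defines $k_\gamma$.

**Theorem 2.** *Every sample $S\subset\mathbb R^d$ satisfies (1). Moreover, $\kappa_\gamma(S)$ can be approximated within a factor of $32$ in deterministic polynomial time.*

In the proofs of this section we rescale so that $\gamma=1$, and drop the subscript. Put
$$
\Delta_k=\min_{\dim U<k}\sum_i\min\{k,\mathrm{dist}(x_i,U)^2\},
$$
so that $m\kappa=\max_k\Delta_k$, and $\Delta_k=0$ for $k>d$.

### 5.1 A Distribution-Dependent Upper Bound

The next lemma is proved in Appendix A.1.

**Lemma 3.** *For every subspace $U$,*
$$
r(S)\le C\sqrt{m\dim U}+C\Big(\sum_i\mathrm{dist}(x_i,U)^2\Big)^{1/2}.
$$

**Corollary 4.** *For every $D$ and $\epsilon\in(0,1)$, we have $m(\epsilon,\gamma,D)\le Ck_\gamma/\epsilon^2$.*

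*Proof.* Apply Lemma 3 to the subspace that defines $k_\gamma$. Jensen's inequality gives $\mathcal R_{\gamma,m}(D)\le C\sqrt{k_\gamma/m}$. Now use (2). ∎

*Proof of the upper bound in (1).* Let $k$ range over $1,2,4,\dots$, up to the first power of two above $d$, and let $U_k$ attain $\Delta_k$. Put $x_i$ in the part $S_k$ for the first $k$ with $\mathrm{dist}(x_i,U_k)^2\le k$.

The squared distances from the points of $S_k$ to $U_k$ sum to at most $m\kappa$. For $k\ge2$, each point of $S_k$ contributes $k/2$ to $\Delta_{k/2}$, so $k|S_k|\le2m\kappa$. For $k=1$ the subspace is $\{0\}$. Lemma 3 therefore gives $r(S_k)\le C\sqrt{m\kappa}$ for every part. There are at most $2+\log_2d$ parts. ∎

### 5.2 A Distribution-Dependent Lower Bound

For weights $p_i>0$, define
$$
M=I+\sum_ip_ix_ix_i^T,\qquad q_i=x_i^TM^{-1}x_i,\qquad\tau_i=p_iq_i,\qquad T=\sum_i\tau_i=\mathrm{tr}(I-M^{-1}).
$$
Given an integer $k\ge1$ and a number $t>0$, run the following test. Start with $p_i=k/t$ for all $i$. While some $\tau_i$ exceeds $k^2/t$, halve that $p_i$. The test *passes* if $T<k/2$ at the end.

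Since $\tau_i\le p_i\|x_i\|^2$, the weight $p_i$ is halved at most $1+\log_2(1+\|x_i\|^2)$ times. The test thus runs in polynomial time.

**Lemma 5.** *If the test passes, then $\Delta_k<t$. If it fails, then $m\kappa\ge t/16$ and $r(S)\ge c\sqrt t$.*

*Proof.* Halving a weight does not decrease any $q_j$. At the end, each $i$ therefore has either $p_i=k/t$ or $\tau_i>k^2/(2t)$.

**A passed test gives a subspace.** Let $U$ be spanned by the eigenvectors of $M$ with eigenvalue at least $2$. Then $\dim U\le2T<k$ and $\mathrm{dist}(x_i,U)^2\le2q_i$. In both of the cases above,
$$
\tau_i\ge\frac{k}{2t}\min\{k,\mathrm{dist}(x_i,U)^2\}.
$$
Summing gives $\Delta_k\le2tT/k<t$.

**A failed test excludes all subspaces.** From now on, $T\ge k/2$. Let $k'=\lceil k/4\rceil$ and $\dim U<k'$. The vectors $z_i=\sqrt{p_i}M^{-1/2}x_i$ satisfy $\sum_iz_iz_i^T\preceq I$. Hence
$$
\frac k4\le T-\dim U\le\sum_i\mathrm{dist}(z_i,M^{-1/2}U)^2\le\sum_i\min\{\tau_i,\ p_i\,\mathrm{dist}(x_i,U)^2\}.
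$$
The last sum is at most $(4k/t)\sum_i\min\{k',\mathrm{dist}(x_i,U)^2\}$. Thus $\Delta_{k'}\ge t/16$.

**A failed test gives a classifier.** Let $g_j$ be independent standard Gaussians, and set
$$
b_j=\sqrt{p_j/T}\,M^{-1}x_j,\qquad w=\sum_j(\sigma_j+g_j)b_j .
$$
Then $\sum_j\|b_j\|^2\le1$ and $\sum_jb_jb_j^T\preceq M^{-1}/T$. For $x_i\ne0$, put
$$
a_i=\langle b_i,x_i\rangle=q_i\sqrt{p_i/T},\qquad v_i=\sum_j\langle b_j,x_i\rangle^2\le q_i/T.
$$
We can write $\langle w,x_i\rangle=a_i\sigma_i+\xi_i+G_i$ with independent terms, where $a_i^2\le v_i$, $\mathbb E\xi_i^2\le v_i$ and $G_i\sim N(0,v_i)$. Therefore
$$
\mathbb E\,\sigma_i\phi(\langle w,x_i\rangle)=\frac12\int_{-a_i}^{a_i}\mathbb P[0\le s+\xi_i+G_i\le1]\,ds\ \ge\ \frac{c\,a_i}{\sqrt{1+v_i}}.
$$
For the inequality, note that $|s+\xi_i|\le3\sqrt{v_i}$ with probability at least $3/4$. On that event, the admissible values of $G_i$ include an interval of length $\min(1,\sqrt{v_i})$ on which its density is at least $c/\sqrt{v_i}$.

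Using $p_i\le k/t$, $\tau_i\le k^2/t$ and $k\le2T$, we obtain
$$
\sum_i\frac{a_i}{\sqrt{1+v_i}}\ge\sum_i\frac{\tau_i}{\sqrt{p_iT+\tau_i}}\ge\frac{T\sqrt t}{\sqrt{k(T+k)}}\ge\sqrt{t/6}.
$$

It remains to account for the event $\|w\|>1$. Let $Z_\rho=\sup_{\|u\|\le\rho}|\sum_i\sigma_i\phi(\langle u,x_i\rangle)|$. For $\rho\ge1$ we have $\phi(\rho s)=\phi(\rho\phi(s))$. Since $u=0$ is allowed, contraction gives $\mathbb EZ_\rho\le2\rho\,r(S)$. The Kahane–Khintchine inequality gives $(\mathbb EZ_\rho^2)^{1/2}\le C\rho\,r(S)$ and $\mathbb E\|w\|^4\le C$. Consequently,
$$
c\sqrt t\le\mathbb E\sum_i\sigma_i\phi(\langle w,x_i\rangle)\le\mathbb EZ_1+\sum_{l\ge0}\big(\mathbb EZ_{2^{l+1}}^2\big)^{1/2}\,\mathbb P[\|w\|>2^l]^{1/2}\le C\,r(S).\qquad∎
$$

*Completion of the proof of Theorem 2.* Assume that some $x_i\neq0$. With $t=m\kappa$, the test must fail for a $k$ that maximizes $\Delta_k$. This proves the lower bound in (1).

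For the algorithm, start with $t=3\sum_i\|x_i\|^2$, where the tests for all $k\le d$ pass. Halve $t$ until one of them fails. This happens at the latest when $t\le\Delta_1=\sum_i\min(1,\|x_i\|^2)$, so after polynomially many steps. At that point $t/16\le m\kappa<2t$. ∎

## 6. A Computational Lower Bound

We now show that the exponent of the logarithm in Theorem 2 is optimal.

**Theorem 6.** *For every $\eta\in(0,1)$, the following problem is NP-hard. The input is a number $\theta>0$ and a multiset $S$ of $m$ points in $\mathbb Z^d$, where $d\le m\le d^C$ and all entries are at most $d^C$ in absolute value. The task is to distinguish between the following cases:*

1. *$r_\gamma(S)\le\theta$ for every $\gamma\in[1,d]$.*
2. *$r_\gamma(S)\ge\theta\,(\ln m)^{1-\eta}$ for every $\gamma\in[1,d]$.*

We reduce from Fact C. Fix an integer $h>1/\eta$. The number $n$ of vertices in the input graph is assumed to be large in terms of $h$ and $\eta$.

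### 6.1 Graphs and Test Vectors

We need two auxiliary constructions. Their proofs are in Appendices A.2 and A.3.

**Lemma 7.** *From an $n$-vertex graph $G$ one can compute in polynomial time an integer $J$, with $5^{-h}\frac{\ln n}{\ln\ln n}\le J\le\frac{\ln n}{\ln\ln n}$, and a graph $H$ on $N$ vertices, with $n\le N\le n^2$, such that*
$$
\alpha(G)\ge n/4\ \Rightarrow\ \alpha(H)\ge NJ^{-1/h},\qquad\quad\alpha(G)\le5^{-h}n/2\ \Rightarrow\ \alpha(H)\le N/J.
$$

**Lemma 8.** *Given $d$ and an integer $2\le J\le\ln d$, one can compute in time polynomial in $d$ a multiset $\mathcal U\subset\mathbb Z^d$, with size and entries bounded by $d^C$, such that for every $w\in\mathbb R^d$,*
$$
\mathbb P_{u\sim\mathcal U}\big[\,|\langle w,u\rangle|<\|w\|/4\,\big]\le J^{-2}.
$$

### 6.2 The Construction

Let $K=J^4$. There is one special coordinate, numbered $0$. For each vertex $a$ of $H$ and each *level* $j\in\{1,\dots,J\}$, there is a separate block $B_{a,j}$ of $K^j$ coordinates. Thus $d=1+N\sum_jK^j$. Let
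$$
\Gamma_{a,j}=\bigcup\{B_{b,l}:\ b\text{ is adjacent to }a,\ l<j\}.
$$
Write $u|_\Gamma$ for the vector $u$ with its coordinates outside $\Gamma$ set to zero.

The sample consists of *groups* indexed by $(a,j)$. For each $k\in B_{a,j}$ and each $u\in\mathcal U$, group $(a,j)$ contains $2dK^{2(J-j)}$ copies of the point
$$
x=Ae_k+Ae_0+L\,u|_{\Gamma_{a,j}}. \tag{3}
$$
We say that the coordinate $k$ *owns* this point, and we call the last term its *gate*. The total number $m$ of points does not depend on $A$ or $L$, and we set
$$
A=4d^2,\qquad L=12A^2m.
$$
The term $Ae_0$ is needed only in Section 6.4.

A coordinate at level $j$ owns $\nu_j=2d|\mathcal U|K^{2(J-j)}$ points. The multiplicities are chosen so that
$$
Q=K^j\sqrt{\nu_j}
$$
does not depend on $j$. Level $j$ contains $m_j=NQ^2/K^j$ points.

Since $K^J=e^{4J\ln J}\le n^4$, the construction takes polynomial time and satisfies the size bounds of Theorem 6. Also $\ln m=\Theta(\ln n)$, so
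$$
\ln m=o(J^2),\qquad(\ln m)^{1-\eta}=o(J^{1-1/h}). \tag{4}
$$

### 6.3 The Gap in Rademacher Complexity

In this section $\gamma\in[1,d]$ is arbitrary, and $\phi_\gamma(s)=\phi(s/\gamma)$.

**Lemma 9.** *$r_\gamma(S)\ge\alpha(H)JQ/3$.*

*Proof.* Let $I$ be a maximum independent set. For a coordinate $k$ in a block $B_{a,j}$ with $a\in I$, set $w_k=\gamma/A$ if the signs of the points owned by $k$ have a positive sum. Set all other coordinates to zero. Then $\|w\|\le1$.

If $a\in I$, the gates of group $(a,j)$ are orthogonal to $w$. Each coordinate of $B_{a,j}$ then contributes the positive part of a sum of $\nu_j$ signs, whose expectation is at least $\sqrt{\nu_j}/3$. If $a\notin I$, then $w$ is independent of the signs in group $(a,j)$, and that group contributes zero in expectation. ∎

The converse must handle every $w$, including vectors that use the gates themselves to fit the signs. These gain little, because the gates of a level involve about $K$ times fewer coordinates than the level owns.

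**Lemma 10.** *If $\alpha(H)\le N/J$, then $r_\gamma(S)\le8NQ$.*

*Proof.* Round each coordinate of $w$ toward zero, to a multiple of $1/(m\max_i\|x_i\|_1)$. This changes the Rademacher sum by at most $1$. We may thus restrict $w$ to a grid in the unit ball with at most $m^C$ values per coordinate.

**Step 1: few groups can be used freely.** Given $w$, call group $(a,j)$ *used* if $\|w|_{B_{a,j}}\|\ge1/(Am)$, and *blocked* if $\|w|_{\Gamma_{a,j}}\|\ge1/(Am)$. Let $F_j$ be the set of vertices $a$ for which $(a,j)$ is used and not blocked.

If $a\in F_j$ and $b\in F_l$ with $l<j$, then $a$ and $b$ are not adjacent, since otherwise $(a,j)$ would be blocked. The vertices that belong to at least two of the sets $F_j$ therefore form an independent set. It follows that
$$
\sum_j|F_j|\le N+J\alpha(H)\le2N. \tag{5}
$$

**Step 2: one level, with the lower levels fixed.** Fix $j$, and fix the restriction $v$ of $w$ to coordinate $0$ and the levels below $j$. This determines the set $\mathrm{Bl}(v)$ of vertices whose group at level $j$ is blocked. For a point $x_i$ owned by a coordinate $k$ at level $j$,
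$$
\langle w,x_i\rangle=g_i(v)+Aw_k,
$$
where $g_i(v)$ is the contribution of the last two terms of (3). Define
$$
Z_k(v)=\sup_{|s|\le A}\ \sum_{i\text{ owned by }k}\sigma_i\big[\phi_\gamma(g_i(v)+s)-\phi_\gamma(g_i(v))\big].
$$

A term with $|g_i(v)|\ge2A$ vanishes for all $s$, because $A\ge\gamma$. Suppose that $\nu$ terms remain, and order them by decreasing $g_i(v)$. For every $s$, the coefficients $\phi_\gamma(g_i(v)+s)$ are non-increasing and lie in $[0,1]$. Summation by parts bounds their signed sum by the largest absolute partial sum of the signs. The subtracted terms have mean zero, so Doob's inequality gives $\mathbb EZ_k(v)\le2\sqrt\nu$.

Always $\nu\le\nu_j$. In a blocked group, Lemma 8 shows that the gate contributes at least $L/(4Am)=3A$ in absolute value for all but a $J^{-2}$ fraction of the vectors $u$. As $|Aw_0|\le A$, we then have $\nu\le\nu_j/J^2$. Hence
$$
\sum_{k\in B_{a,j}}\mathbb EZ_k(v)\le
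\begin{cases}2Q/J,&a\in\mathrm{Bl}(v),\\2Q,&\text{otherwise.}\end{cases}
$$

For a set $F$ of vertices, let
$$
W_j(v,F)=\sum_{i\text{ at level }j}\sigma_i\phi_\gamma(g_i(v))+\sum_{a\in F\cup\mathrm{Bl}(v)}\ \sum_{k\in B_{a,j}}Z_k(v).
$$
Its mean $\mu_j(v,F)$ satisfies
$$
\mu_j(v,F)\le2Q\,(|F|+N/J). \tag{6}
$$
In a group that is not used, $|Aw_k|\le1/m$ for all its coordinates. The Rademacher sum of $w$ over level $j$ is therefore at most $W_j(v,F_j)+m_j/m$.

**Step 3: a union bound over the lower levels.** The variable $W_j(v,F)$ depends on $m_j$ signs, and changing one sign changes it by at most $4$. By McDiarmid's inequality, its deviation from the mean is sub-Gaussian with variance proxy $4m_j$.

The vector $v$ has at most $2NK^{j-1}$ coordinates. The logarithm of the number of pairs $(v,F)$ is thus at most $CNK^{j-1}\ln m$. By (4) and $K=J^4$,
$$
\mathbb E\max_{v,F}\big[W_j(v,F)-\mu_j(v,F)\big]\le C\sqrt{m_jNK^{j-1}\ln m}=CNQ\sqrt{\frac{\ln m}{K}}\le\frac{NQ}{J}.
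$$

Finally, sum over the levels. For every $w$, the means add up to at most $6NQ$, by (5) and (6). The maximal deviations add at most $NQ$ in expectation. Rounding and unused groups add at most $2$. The total is at most $8NQ$. ∎

*Proof of Theorem 6.* Apply Fact C with $\beta=5^{-h}/2$, and output $S$ and $\theta=\lceil8NQ\rceil$. If $\alpha(G)\le\beta n$, Lemmas 7 and 10 give case 1. If $\alpha(G)\ge n/4$, Lemmas 7 and 9 give $r_\gamma(S)\ge NQJ^{1-1/h}/3$, which implies case 2 by (4). ∎

### 6.4 The Gap in Sample Complexity

Large Rademacher complexity does not by itself imply that learning is hard. For our instances it does.

**Theorem 11.** *Fix $\eta\in(0,1)$. Given a finitely supported distribution $P$ on $\mathbb Z^d$, a number $\epsilon>0$ and an integer $m\ge d$, it is NP-hard to distinguish between the following cases:*

1. *$m(\epsilon,1,D)\le m$ for every $D$ with marginal $P$.*
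2. *For every learner that receives $\lceil m(\ln m)^{2-2\eta}\rceil$ examples, some $D$ with marginal $P$ makes its error exceed $\ell_1^*(D)+\epsilon$ with probability greater than $1/4$. The learner may know $P$ and may return any classifier.*

*Proof.* Let $P$ be uniform on $S$, let $m=|S|$, and choose a rational $\epsilon$ between $80NQ/m$ and $100NQ/m$.

**Suppose that $\alpha(H)\le N/J$.** Every point of $S$ has multiplicity at least $2d$. By Chernoff's bound, $m/2$ draws from $P$ form a sub-multiset of $S$, except with probability $me^{-d/3}\le1/m$. On this event, for any labels, the signed sample has $r_1$ at most $r_1(S)+r_1(-S)\le16NQ$. Thus $\mathcal R_{1,m'}(D)\le34NQ/m$ for all $m'\ge m/2$. Since $m\le NQ^2$, we also have $1/\sqrt m\le NQ/m$. Inequality (2) now gives case 1.

**Suppose that $H$ has an independent set $I$ with $|I|\ge NJ^{-1/h}$.** Let $m'$ be the sample size in case 2. For each coordinate $k$ in a block $B_{a,j}$ with $a\in I$, draw an independent uniform sign $s_k$, and put
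$$
\pi_k=\nu_j/m,\qquad\beta_k=\frac1{4\sqrt{m'\pi_k}}\le\frac14.
$$
Give the points owned by $k$ labels with mean $\beta_ks_k$, and give all other points uniform labels. This is well defined, since the owner of a point is its only nonzero coordinate of highest level.

Let $w_0=2/A$, let $w_k=-4/A$ when $s_k=-1$, and let all other coordinates be zero. Then $\|w\|\le1$. Because $L/A$ is an integer, $\langle w,x\rangle$ is an odd multiple of $2$ at every point of $S$. It equals $2s_k$ on the points with biased labels. So $\ell_1^*(D)$ is the Bayes error, and the excess error of a classifier $f$ is at least
$$
\mathcal E(f)=\sum_k\pi_k\beta_k\,\mathbb P[s_kf(X)\le0\mid k\text{ owns }X].
$$
This quantity is at most $\mathcal E_{\max}=\sum_k\pi_k\beta_k=|I|JQ/(4\sqrt{mm'})$.

We apply Assouad's argument. Flipping $s_k$ changes the law of the sample by a KL divergence of at most $3m'\pi_k\beta_k^2=3/16$, hence by less than $1/3$ in total variation. Each conditional probability in $\mathcal E$ therefore has mean at least $1/3$, over the signs and the learner's output.

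It follows that $\mathcal E\ge\mathcal E_{\max}/10$ with probability at least $7/27>1/4$, and the same holds for some fixed choice of signs. By (4), $\mathcal E_{\max}/10>\epsilon$. ∎

## 7. On the Limitations of Label-Specific Characterizations

The bounds of Sabato et al. hold for each labeling separately. For fixed $\epsilon$, Corollary 4 places $m(\epsilon,\gamma,D)$ below $O(d)$. In general, almost nothing more can be determined efficiently.

**Theorem 12.** *Fix $\epsilon\in(0,1/10)$ and $\eta\in(0,1)$. Given a finitely supported $D$ on $\mathbb Z^d\times\{\pm1\}$, it is NP-hard to distinguish $m(\epsilon,1,D)\le d^\eta$ from $m(\epsilon,1,D)\ge\epsilon d/80$. This holds even if a known coordinate separates $D$ with margin $2$.*

*Proof.* Let $G$ be an instance of Fact C with $\beta=\epsilon/2$ and $n$ large. Put $A=10n$, $R=n^{\lceil2/\eta\rceil}$ and $\Lambda=\lceil1/\epsilon\rceil R^2$. Use orthonormal vectors $e_0$, $e_a$ for the vertices $a$, and $f_1,\dots,f_\Lambda$. Then $d=1+n+\Lambda\le2R^2/\epsilon$.

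Let $X=YZ$, where $Y$ is a uniform sign and $Z$ is drawn independently as follows:

- With probability $1/2$, $Z$ is uniform on the *constraint points*. These are $2e_0$ and, for each edge $ab$, the point $2e_0+A(e_a+e_b)$.
- Otherwise, $Z=4e_0+Ae_a+Rf_l$, with $a$ and $l$ uniform.

The vector $e_0$ has margin at least $2$. So $\ell_1^*(D)=0$, and the MEM outputs are exactly the vectors in the unit ball with margin greater than $1$ on the whole sample.

Suppose that $\alpha(G)\le\epsilon n/2$. A sample of size at least $n^3$ contains all constraint points with probability at least $3/4$. Every MEM output then has $w_0>1/2$, and $A(w_a+w_b)>-1$ on every edge. Hence $\{a:Aw_a\le-1\}$ is independent.

An error on $4e_0+Ae_a+Rf_l$ requires $Aw_a\le-1$ or $|\langle w,f_l\rangle|\ge1/R$. The latter holds for at most $R^2\le\epsilon\Lambda$ indices. The error is thus at most $\frac12(\epsilon/2+\epsilon)<\epsilon$, and $m(\epsilon,1,D)\le n^3\le d^\eta$.

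Suppose instead that $I$ is independent and $|I|\ge n/4$. Given at most $R^2/40$ examples, set $w_0=3/4$. Set $w_a=-4/A$ for $a\in I$ and $w_a=4/A$ for $a\notin I$. Set $\langle w,f_l\rangle=3/R$ for the indices $l$ that occur in the sample, and zero for the rest. Then
$$
\|w\|^2\le\frac9{16}+\frac{16}{100n}+\frac9{40}<1,
$$
and $w$ has margin at least $3/2$ on the sample. It is therefore a valid MEM output. It misclassifies every point with $a\in I$ and an unseen index $l$, so its error is at least $\frac18(1-\frac1{400})>\epsilon$. Hence $m(\epsilon,1,D)\ge R^2/40\ge\epsilon d/80$. ∎

## 8. Conclusions

Unless P = NP, the best polynomial-time approximation factor for the Rademacher complexity of the ramp loss is $\ln d$, up to an arbitrarily small change in the exponent. For the label-specific sample complexity of MEM it is $d$, in the same sense. An efficient constant-factor characterization must therefore restrict the distribution, as that of Sabato et al. does. For Rademacher complexity, a moment condition is enough.

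**Example (bounded kurtosis).** Suppose that a sample satisfies $\mathbb E\langle v,X\rangle^4\le\rho\,(\mathbb E\langle v,X\rangle^2)^2$ for all $v$, and that $k_\gamma\ge2$. If $\dim U<k_\gamma$, then $W=\mathrm{dist}(X,U)^2/\gamma^2$ has $\mathbb EW>k_\gamma-1$ and $\mathbb EW^2\le\rho(\mathbb EW)^2$. The Paley–Zygmund inequality gives $\kappa_\gamma\ge(k_\gamma-1)/(8\rho)$. By Theorem 2 and Lemma 3, $\mathcal R_\gamma(S)$ has order $\sqrt{k_\gamma/m}$, with constants that depend only on $\rho$. Independence of the features is not needed.

Two gaps remain. We have not ruled out an improvement of (1) by a factor $(\ln d)^{o(1)}$. We also have no algorithm that matches Theorem 11, and the sample complexity of the best learner may be harder to approximate than we have shown.

## Appendix A. Proofs Omitted from the Text

### A.1 Proof of Lemma 3

Let $k=\dim U$ and $b^2=\sum_i\mathrm{dist}(x_i,U)^2$. If $k=0$, contraction gives $r(S)\le b$. Assume that $k\ge1$, and put
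$$
F=\{(\langle w,x_i\rangle)_i:w\in U^\perp,\ \|w\|\le1\},\qquad V=\{(\langle w,x_i\rangle)_i:w\in U\}.
$$
It suffices to bound the Rademacher average of $T=\phi(F+V)$, where $\phi$ acts coordinatewise. The Gaussian average of $F$ is at most $b$. Take the sets $F_s$ from Fact A, and let $s_0$ be the least integer with $2^{s_0}\ge k$.

For fixed $f$, the set $\phi(f+V)$ has pseudo-dimension at most $k$, since translation and monotone composition do not increase pseudo-dimension. For $s\ge s_0$, let $\theta_s=\exp(-2^s/k)$. Let $T_s$ be the union, over $f\in F_s$, of the $\theta_s\sqrt m$-nets of $\phi(f+V)$ given by Fact B. Then $\ln|T_s|\le C2^s$. As $\phi$ is $1$-Lipschitz, all $f\in F$ and $v\in V$ satisfy
$$
\mathrm{dist}(\phi(f+v),T_s)\le\mathrm{dist}(f,F_s)+\theta_s\sqrt m .
$$
Finally, $\sum_{s\ge s_0}2^{s/2}\theta_s\le C\sqrt k$. The second part of Fact A gives $r(S)\le C(\sqrt{km}+b)$. ∎

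### A.2 Proof of Lemma 7

Let $t$ be the largest integer with $5^{ht}\le\ln n/\ln\ln n$, and let $J=5^{ht}$. Apply Fact D to the vertex set of $G$ with $\lambda=5^{-h}/4$. Since $h\ge2$, we have $\lambda\le1/100$.

The vertices of $H$ are the listed tuples, counted with multiplicity, so $N=n(\ln n)^{O(1)}$. Two distinct vertices of $H$ are adjacent if the union of their entries contains an edge of $G$.

The tuples contained in an independent set of $G$ form an independent set of $H$. If $\alpha(G)\ge n/4$, this gives
$$
\alpha(H)\ge N(1/4-2\lambda)^t\ge N5^{-t}=NJ^{-1/h}.
$$
Conversely, if an independent set of $H$ has at least two members, the union of all their entries is independent in $G$. If $\alpha(G)\le5^{-h}n/2$, it follows that $\alpha(H)\le\max(1,N5^{-ht})=N/J$. ∎

### A.3 Proof of Lemma 8

Let $\mathcal U_0\subseteq\{\pm1\}^d$ be a four-wise independent sample space of polynomial size (Alon et al., 1986). Fix a unit vector $w$. For $u\sim\mathcal U_0$ we have $\mathbb E\langle w,u\rangle^2=1$ and $\mathbb E\langle w,u\rangle^4\le3$. By the Paley–Zygmund inequality, $|\langle w,u\rangle|\ge1/2$ with probability at least $3/16$.

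Apply Fact D to $\mathcal U_0$ with $\lambda=1/100$ and the least $t$ such that $0.9^t\le1/(2J^2)$. Let $\mathcal U$ consist of all sums $\sum_{s\le t}z_su_s$, where $(u_1,\dots,u_t)$ is a listed tuple and $z\in\{1,\dots,2J^2\}^t$. Its size is $|\mathcal U_0|\exp(O(\ln^2J))\le d^C$, and its entries are at most $2J^2t$ in absolute value.

Except with probability $1/(2J^2)$, some entry of the tuple has $|\langle w,u_s\rangle|\ge1/2$. Given the tuple and the other coefficients, at most one value of $z_s$ then puts the inner product with $w$ in $(-1/4,1/4)$. The total failure probability is at most $J^{-2}$. ∎
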